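# Exact moment matching for bilinear systems: a converse theorem, and an order guarantee that is optimal under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies reduced bilinear models which reproduce the output of a given system on a prescribed class of inputs. For every class that is closed under switching channels off, exact reproduction is shown to be equivalent to moment matching on a regular nice selection determined by the class. For every regular selection, given by a deterministic automaton, a polynomial-time algorithm returns a model of at most $\omega$ times the least possible order. Here $\omega$ is the largest number of pairwise incomparable residuals of the selection. For each $\omega\ge2$ there is a fixed selection for which the least order is NP-hard to compute and, assuming the Unique Games Conjecture, NP-hard to approximate within any constant factor below $\omega$.

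## 1. Introduction

A reduced model of a bilinear system is often needed for only some of the inputs, and it can then be exact. Petreczky, Wisniewski and Leth [1, Theorem 1] proved that matching the Fliess coefficients indexed by a nice selection $\gamma$ preserves the output on a set $\mathcal U_{\gamma,T}$, and that this set contains certain switching inputs. Both statements are sufficient conditions. They leave open which coefficients must be matched, which inputs are preserved, and how many states exactness costs.

**Problem Formulation**

We are given a bilinear system, a horizon $T>0$ and a class $\mathcal U$ of locally integrable inputs. The class is *gated*: switching channels off on time intervals does not lead out of it. We seek a bilinear system of small order with the same output on $[0,T]$ for all $u\in\mathcal U$. The results are as follows.

- **(i)** A model is exact on $\mathcal U$ if and only if it matches the coefficients indexed by an explicit regular nice selection $\Lambda(\mathcal U)$. If $\gamma$ is closed under deleting the drift letter, $\mathcal U_{\gamma,T}$ is described completely (Theorem 1).
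- **(ii)** From a rational system and a deterministic automaton for the selection, one can compute in polynomial time an exact model of at most $\omega$ times the least order. The *width* $\omega$ depends only on the selection (Theorem 2).
- **(iii)** Assuming the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$, the factor $\omega$ cannot be lowered for any $\omega\ge2$. This already holds for the switching inputs of [1], with $\omega$ fixed switching sequences of length four. For these inputs, exact minimization is NP-hard unconditionally (Theorem 3 and Corollary 1).

**Prior work**

Moment matching for bilinear and nonlinear systems is treated in [5, 6, 7], among many others. The closest results are those of [1] and their counterparts for linear switched systems [2, 3]. In discrete time, [3] characterizes exactness by Markov parameters. The projections in these papers come with no guarantee relative to the least order, and Section 6 shows that those of [1] can miss it by an unbounded factor.

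Realization theory under constrained switching [4] gives a factor which depends on the size of a deterministic automaton. The width never exceeds that size, and it can stay constant while the automaton grows. For width one, the known Hankel entries form a staircase, and the count in Theorem 2 is of the kind familiar from partial realization [8] and triangular rank completion [9]. The contribution of Theorem 2 is the case of arbitrary width.

Minimizing an automaton consistent with data [10] and completing a matrix to low rank [11] are NP-hard when the positions of the data belong to the input. In Theorem 3 the selection is fixed. Its proof starts from a hardness theorem of O'Donnell, Wu and Zhou [14], and uses an argument in the spirit of the Harada–Sai lemma [15]. Sets of paths defined by vanishing iterated integrals are studied algebraically in [12]. We are not aware of earlier versions of (i)–(iii).

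**Contents of the paper**

Section 2 fixes notation. Section 3 characterizes exact reproduction. Section 4 gives the algorithm, and Section 5 gives the lower bounds. Section 6 contains an example.

## 2. Preliminaries

### 2.1 Notation

Let $Q=\{0,\dots,m\}$, let $Q^*$ be the set of words over $Q$, and let $\epsilon$ be the empty word. The *residual* of $\gamma\subseteq Q^*$ by a word $v$ is $v^{-1}\gamma=\{w\mid vw\in\gamma\}$. A language is regular if and only if it has finitely many residuals, and these are the states of its minimal deterministic automaton. Every language closed under deleting letters is regular [17].

Inputs are locally integrable maps $u:\mathbb R_+\to\mathbb R^m$, identified if they agree almost everywhere. We put $u_0=1$ and $|u|=(|u_1|,\dots,|u_m|)$. Standard basis vectors are written $e_a$, and $\mathbf 1$ is the all-ones vector. The horizon $T>0$ is fixed throughout.

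A bilinear system $\Sigma$ of order $n$ is
$$\dot x=A_0x+\sum_{i=1}^m u_iA_ix,\qquad x(0)=x_0\in\mathbb R^n,\qquad y=Cx\in\mathbb R^p .$$
It is *rational* if all its entries are rational. For $w=q_1\cdots q_k$ we write $A_w=A_{q_k}\cdots A_{q_1}$, with $A_\epsilon=I$.

### 2.2 Realization of bilinear systems

A generating series is a map $c:Q^*\to\mathbb R^p$ with $\|c(w)\|\le KR^{|w|}$ for some $K,R>0$. Its Fliess operator is $F_c[u](t)=\sum_w c(w)V_w[u](t)$, where $V_\epsilon=1$ and
$$V_{q_1\cdots q_k}[u](t)=\int_{0<t_1<\dots<t_k<t}u_{q_1}(t_1)\cdots u_{q_k}(t_k)\,dt_1\cdots dt_k .$$
The input-output map $Y_\Sigma$ of $\Sigma$ is the Fliess operator of $w\mapsto CA_wx_0$ [16].

Following [1], a prefix-closed set $\gamma\subseteq Q^*$ is a *column nice selection*, and a suffix-closed set is a *row nice selection*. The system $\Sigma$ is a *$\gamma$-partial realization* of $f=F_{c_f}$ if $CA_wx_0=c_f(w)$ for all $w\in\gamma$. We write $r_\gamma(f)$ for the least order of such a system, with arbitrary real entries. As in [1], let
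$$\mathcal U_{\gamma,T}=\{u\mid V_w[u](t)=0\text{ for all }w\notin\gamma,\ t\in[0,T]\}.$$

## 3. Nice selections for classes of inputs

**Definition 1 (Gated classes).** A set $\mathcal U$ of inputs is *gated* if $(1_{E_1}u_1,\dots,1_{E_m}u_m)\in\mathcal U$ whenever $u\in\mathcal U$ and each $E_i$ is a finite, possibly empty, union of intervals. The *activity languages* of an input and of a class are
$$\Lambda(u)=\{w\mid V_w[|u|](T)>0\},\qquad \Lambda(\mathcal U)=\bigcup_{u\in\mathcal U}\Lambda(u).$$

**Definition 2 (Weak consistency).** An input $u$ is *weakly consistent* with $\gamma$ if there are times $0=t_0<\dots<t_k=T$ and sets $\Delta_j\subseteq Q$ containing $0$ such that $\Delta_1^*\cdots\Delta_k^*\subseteq\gamma$, and $u_q=0$ almost everywhere on $[t_{j-1},t_j]$ for all $q\notin\Delta_j$.

The *consistent* inputs of [1] are obtained by requiring $\Delta_j=\{0,q_j\}$. We then call $q_1\cdots q_k$ the switching sequence. The consistent inputs form a gated class.

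**Theorem 1 (Exact preservation of input-output behavior).**

**(A)** *Let $\mathcal U$ be a nonempty gated class and let $f=F_{c_f}$. Then $\Lambda(\mathcal U)$ is regular, and it is both a row and a column nice selection. A bilinear system $\Sigma$ satisfies*
$$Y_\Sigma[u](t)=f[u](t)\qquad\text{for all }u\in\mathcal U,\ t\in[0,T]$$
*if and only if it is a $\Lambda(\mathcal U)$-partial realization of $f$.*

**(B)** *Let $\gamma$ be a nice selection containing $\{0\}^*$. An input $u$ is weakly consistent with $\gamma$ if and only if $\Lambda(u)\subseteq\gamma$. These inputs form the largest gated subset of $\mathcal U_{\gamma,T}$. If $\gamma$ is closed under deleting occurrences of $0$, they form all of $\mathcal U_{\gamma,T}$.*

By part (A), the least order of a model which is exact on $\mathcal U$ equals $r_{\Lambda(\mathcal U)}(f)$. In part (B) finitely many phases suffice, even for an input which changes channel infinitely often.

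*Proof.* For a word $v=q_1\cdots q_k$ without zeros and $l=(l_0,\dots,l_k)\in\mathbb N^{k+1}$, put $v^{(l)}=0^{l_0}q_10^{l_1}\cdots q_k0^{l_k}$. Integrating out the zeros gives
$$V_{v^{(l)}}[u](t)=\int_{0<t_1<\dots<t_k<t}\ \prod_{j=1}^k u_{q_j}(t_j)\prod_{j=0}^k\frac{(t_{j+1}-t_j)^{l_j}}{l_j!}\,dt_1\cdots dt_k,\tag{1}$$
where $t_0=0$ and $t_{k+1}=t$. In particular, inserting or deleting zeros does not affect membership in $\Lambda(u)$.

**Part (A).** By Fubini's theorem, each $\Lambda(u)$ is closed under deleting letters. Hence so is $\Lambda(\mathcal U)$, which is therefore regular, prefix-closed and suffix-closed. Taking the difference of the two generating series, it remains to prove that for every generating series $g$,
$$F_g[u]=0\text{ on }[0,T]\text{ for all }u\in\mathcal U\quad\Longleftrightarrow\quad g=0\text{ on }\Lambda(\mathcal U).\tag{2}$$
The implication from right to left follows from $|V_w[u](t)|\le V_w[|u|](T)$.

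For the converse, (1) gives the Volterra expansion
$$F_g[u](t)=\sum_{v=q_1\cdots q_k}\int_{0<t_1<\dots<t_k<t}H_v(t_1,\dots,t_k,t)\prod_{j=1}^k u_{q_j}(t_j)\,dt_1\cdots dt_k .$$
The sum is over words without zeros, and
$$H_v=\sum_l g(v^{(l)})\prod_{j=0}^k\frac{(t_{j+1}-t_j)^{l_j}}{l_j!}.$$
This function is entire, and it is bounded by $KR^ke^{RT}$ on the domain of integration.

Let $u\in\mathcal U$, and let $v=q_1\cdots q_k\in\Lambda(u)$ have no zeros. Consider the tuples $0<t_1<\dots<t_k<t<T$ in which each $t_j$ is a Lebesgue point of $u$ with $u_{q_j}(t_j)\ne0$. They form a set of positive measure. Fix one. For small $h>0$ and $J\subseteq\{1,\dots,k\}$, the input
$$u^J=\sum_{j\in J}1_{[t_j,t_j+h]}\,u_{q_j}e_{q_j}$$
belongs to $\mathcal U$. Hence $\sum_J(-1)^{k-|J|}F_g[u^J](t)=0$.

By inclusion–exclusion, this sum is the part of the expansion of $F_g[u^{\{1,\dots,k\}}](t)$ in which each of the $k$ intervals contains an integration variable. The $L^1$ norm of this input is $O(h)$, so the terms with more than $k$ variables add up to $O(h^{k+1})$. Among the terms with $k$ variables, only that of $v$ survives. Thus
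$$0=h^kH_v(t_1,\dots,t_k,t)\prod_{j=1}^k u_{q_j}(t_j)+o(h^k).$$
So $H_v$ vanishes on a set of positive measure, and hence identically. The increments $t_{j+1}-t_j$ are independent coordinates, so $g(v^{(l)})=0$ for all $l$. This proves (2).

**Part (B).** Define $\Lambda_{[a,b]}$ like $\Lambda(u)$, but with integration over $[a,b]$. Splitting the simplex at $b$ writes an iterated integral of $|u|$ as a sum of nonnegative products. Therefore
$$\Lambda_{[a,b']}=\Lambda_{[a,b]}\,\Lambda_{[b,b']}\qquad(a<b<b').\tag{3}$$
It follows that weak consistency implies $\Lambda(u)\subseteq\gamma$.

Call $q$ *active* on an interval if $|u_q|$ has positive integral there. Fix $t<T$. The set of letters active on $[t,t+h]$ shrinks with $h$, so it equals a fixed set $\Delta$ for all $0<h\le h_t$, for some $h_t>0$.

We claim that $\Lambda_{[t,t+h]}=\Delta^*$ for these $h$. The inclusion $\subseteq$ is clear. Given $wq\in\Delta^*$, choose $0<h'<h$ such that $q$ is active on $[t+h',t+h]$. By induction on the length, $w\in\Lambda_{[t,t+h']}$, and (3) proves the claim. The same argument applies to $[t-h,t]$ for $t>0$.

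By compactness (Cousin's lemma), $[0,T]$ splits into finitely many intervals of these two kinds. By (3), $\Lambda(u)=\Delta_1^*\cdots\Delta_k^*$, where $\Delta_j$ is the set of letters active on the $j$th interval. Hence $\Lambda(u)\subseteq\gamma$ implies weak consistency.

The set $\{u\mid\Lambda(u)\subseteq\gamma\}$ is gated and lies in $\mathcal U_{\gamma,T}$. Conversely, let $\mathcal U\subseteq\mathcal U_{\gamma,T}$ be gated and let $w\notin\gamma$. Applying (2) to the indicator series of $w$ gives $w\notin\Lambda(\mathcal U)$. This proves maximality.

Finally, suppose that $\gamma$ is closed under deleting zeros. Let $u\in\mathcal U_{\gamma,T}$ and $w=v^{(l)}\notin\gamma$. Then $v^{(l+l')}\notin\gamma$ for every $l'\in\mathbb N^{k+1}$. By (1), the integrand of $V_w[u](T)$ is orthogonal to all polynomials on the simplex, so it vanishes almost everywhere. Hence $w\notin\Lambda(u)$. ∎

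**Example 1.** The last hypothesis in (B) cannot be dropped. Let $m=T=2$, and let $\gamma$ consist of the words which do not begin with $12$. Take $u_1\ne0$ supported on $[0,1]$ with mean zero, and $u_2=1_{[1,2]}$. Then $V_{12}[u]=0$, so $u\in\mathcal U_{\gamma,T}$. However, $12\in\Lambda(u)\setminus\gamma$.

## 4. Model reduction by nice selections of arbitrary width

Let $\gamma$ be a nonempty regular language, and let $S$ be the set of its nonempty residuals.

**Definition 3 (Width).** The *width* $\omega(\gamma)$ is the largest number of elements of $S$ none of which contains another.

Let $f=Y_\Sigma$ and write $x[v]=A_vx_0$. For $s\in S$ define
$$\mathscr P_s=\operatorname{Span}\{x[v]\mid v^{-1}\gamma\supseteq s\},\qquad \mathscr P_s^-=\sum_{s'\in S,\ s'\supsetneq s}\mathscr P_{s'},\qquad \mathscr O_s=\bigcap_{w\in s}\ker CA_w .$$

**Algorithm 1.** *Inputs:* $\Sigma$ and a deterministic automaton for $\gamma$. *Output:* a system $\bar\Sigma$.

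1. For each $s\in S$, choose a set $B_s$ of words with residual $s$ whose vectors $x[b]$ form a basis of $\mathscr P_s+\mathscr O_s$ modulo $\mathscr P_s^-+\mathscr O_s$. Put $B=\bigcup_sB_s$.
2. Define $X:\mathbb R^B\to\mathbb R^n$ by $Xe_b=x[b]$, and let $E_s=\operatorname{Span}\{e_b\mid b^{-1}\gamma\supseteq s\}$.
3. For $v\in\{\epsilon\}\cup BQ$ with residual $s\neq\emptyset$, find $\xi(v)\in E_s$ such that $X\xi(v)-x[v]\in\mathscr O_s$. If the residual is empty, put $\xi(v)=0$.
4. Return $\bar x_0=\xi(\epsilon)$, $\bar A_qe_b=\xi(bq)$ and $\bar C=CX$.

**Theorem 2 (Order guarantee).** *Algorithm 1 returns a $\gamma$-partial realization of $f$, and*
$$\dim\bar\Sigma=\sum_{s\in S}\big(\dim(\mathscr P_s+\mathscr O_s)-\dim(\mathscr P_s^-+\mathscr O_s)\big)\ \le\ \omega(\gamma)\,r_\gamma(f).$$
*For rational $\Sigma$, it runs in time polynomial in the sizes of $\Sigma$ and of the automaton.*

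The comparison is with all bilinear systems, not only with projections of $\Sigma$. By Theorem 1, the guarantee applies to every nonempty gated class. If $\dim\bar\Sigma>n$, one keeps $\Sigma$, which then satisfies the same bound.

*Proof.* **Feasibility.** Step 1 is possible because $\mathscr P_s$ is spanned by $\mathscr P_s^-$ and the vectors $x[v]$ with $v^{-1}\gamma=s$. If $s'\supseteq s$, then $E_{s'}\subseteq E_s$ and $\mathscr O_{s'}\subseteq\mathscr O_s$. Induction from the maximal residuals downwards now gives $\mathscr P_s\subseteq XE_s+\mathscr O_s$. So Step 3 is possible.

**Matching.** Write $\bar x[v]=\bar A_v\bar x_0$. We show that whenever $s=v^{-1}\gamma$ is nonempty,
$$\bar x[v]\in E_s,\qquad X\bar x[v]-x[v]\in\mathscr O_s.\tag{4}$$
This holds for $v=\epsilon$. Suppose that $s'=(vq)^{-1}\gamma$ is nonempty. Then $s$ is nonempty, and we may assume (4) for $v$.

If $e_b\in E_s$, then $(bq)^{-1}\gamma\supseteq s'$. Hence $\bar A_qE_s\subseteq E_{s'}$ and $(X\bar A_q-A_qX)E_s\subseteq\mathscr O_{s'}$. Also $A_q\mathscr O_s\subseteq\mathscr O_{s'}$, since $qs'\subseteq s$. Therefore
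$$X\bar x[vq]-x[vq]=(X\bar A_q-A_qX)\bar x[v]+A_q(X\bar x[v]-x[v])\in\mathscr O_{s'},$$
which proves (4). If $v\in\gamma$, then $\epsilon\in s$ and $\mathscr O_s\subseteq\ker C$. Thus $\bar C\bar x[v]=Cx[v]$.

**Order.** Let $\hat\Sigma$ be any $\gamma$-partial realization of $f$, and let $s_1\supsetneq\dots\supsetneq s_l$ be a chain in $S$. We claim that the vectors $\hat A_b\hat x_0$, $b\in B_{s_1}\cup\dots\cup B_{s_l}$, are independent.

Suppose that $\sum_b\alpha_b\hat A_b\hat x_0=0$ nontrivially, and let $i$ be the largest index for which $B_{s_i}$ carries a nonzero coefficient. If $w\in s_i$ and $\alpha_b\ne0$, then $bw\in\gamma$. Hence
$$CA_w\sum_b\alpha_bx[b]=\hat C\hat A_w\sum_b\alpha_b\hat A_b\hat x_0=0\qquad(w\in s_i).$$
It follows that $\sum_{b\in B_{s_i}}\alpha_bx[b]\in\mathscr P_{s_i}^-+\mathscr O_{s_i}$, contrary to Step 1.

So every chain contributes at most $r_\gamma(f)$ to $|B|$. By Dilworth's theorem [18], $S$ is a union of $\omega(\gamma)$ chains, and the bound follows.

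**Running time.** Minimize the automaton, and test inclusions between residuals on its product with itself. Then use the standard search for spanning words [19]. Starting from $\epsilon$, extend each retained word by every letter. Retain an extension with nonempty residual if its vector lies outside the span of the retained vectors with the same residual.

At most $n|S|$ extensions are retained, each of length at most $n|S|$. For each $s$, the retained vectors with residual $s$ span all $x[v]$ with $v^{-1}\gamma=s$. A backward search similarly gives rows of the matrices $CA_w$ which define each $\mathscr O_s$. All these vectors have polynomial bit length, and the remaining steps are Gaussian eliminations on them. ∎

## 5. Optimality of the order guarantee

**Definition 4 (Separation number).** Let $\nu(\gamma)$ be the largest $k$ for which there are a letter $q\ne0$ and words $v_1,\dots,v_k,w_1,\dots,w_k$ such that, for all $z\in\{0,q\}^*$,
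$$v_izw_j\in\gamma\iff i=j.\tag{5}$$

The residuals $v_i^{-1}\gamma$ are pairwise incomparable, so $\nu(\gamma)\le\omega(\gamma)$.

**Theorem 3 (Lower bounds).** *Fix a regular nice selection $\gamma$ with $\nu(\gamma)\ge2$. Let the input of the following problems be a rational system $\Sigma$ with one output.*

**(A)** *Computing $r_\gamma(Y_\Sigma)$ is NP-hard.*

**(B)** *Assume the Unique Games Conjecture [13]. Then approximating $r_\gamma(Y_\Sigma)$ within any constant factor smaller than $\nu(\gamma)$ is NP-hard.*

When $\nu=\omega$, Theorems 2 and 3 meet. The proof uses two lemmas. The first describes how $k$ one-dimensional systems can share fewer than $k$ states.

Fix $k\ge2$. A *marked space* is a finite-dimensional real space $Z$ with subspaces $U_1,\dots,U_k$ and nonzero linear functionals $\chi_j:U_j\to\mathbb R$. A *morphism* $\phi:Z\to Z'$ is a linear map which sends $U_j$ into $U_j'$ and $\ker\chi_j$ into $\ker\chi_j'$ for every $j$. Then $\chi_j'\phi=\mu_j(\phi)\chi_j$ on $U_j$ for unique numbers $\mu_j(\phi)$. These *multipliers* are linear in $\phi$ and multiply under composition.

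A morphism is *nondegenerate* if all its multipliers are nonzero. It has *shift* $\sigma$ if $\mu_j(\phi)=2^{j\sigma}$ for all $j$. Write $Z\preceq Z'$ if there is a nondegenerate morphism $Z\to Z'$. Write $Z\sim Z'$ if also $Z'\preceq Z$, and $Z\prec Z'$ if $Z\preceq Z'$ but not $Z\sim Z'$. Call $Z$ *small* if $\dim Z<k$.

**Lemma 1.**

**(A)** *On each equivalence class containing a small space, there is a real function $\tau$ such that $\tau(Z')=\tau(Z)+\sigma$ for every morphism $Z\to Z'$ of shift $\sigma$ within the class.*

**(B)** *There is a number $N_k$ such that every chain $Z_1\prec\dots\prec Z_N$ of small spaces has $N\le N_k$.*

*Proof.* **Part (A).** Fix a small space $Z^\circ$ in the class. Each multiplier of an endomorphism $\phi$ of $Z^\circ$ is an eigenvalue of $\phi$, so two of the $k$ multipliers coincide. A real vector space is not a finite union of proper subspaces. Hence there are $i\ne j$ such that $\mu_i=\mu_j$ on all endomorphisms of $Z^\circ$.

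For $Z$ in the class, take a nondegenerate $\alpha:Z^\circ\to Z$ and put
$$\tau(Z)=\frac1{i-j}\log_2\left|\frac{\mu_i(\alpha)}{\mu_j(\alpha)}\right| .$$
For a fixed nondegenerate $\beta:Z\to Z^\circ$ we have $\mu_i(\beta)\mu_i(\alpha)=\mu_j(\beta)\mu_j(\alpha)$. So $\tau(Z)$ does not depend on $\alpha$. If $\phi:Z\to Z'$ has shift $\sigma$, computing $\tau(Z')$ from $\phi\alpha$ gives the assertion.

**Part (B).** Choose nondegenerate morphisms between consecutive spaces, and let $\phi_{ab}:Z_a\to Z_b$ be their composites. Let $Y$ range over the $2k+1$ symbols $Z$, $U_j$, $\ker\chi_j$, and let $Y_a$ be the corresponding subspace of $Z_a$. Color the pair $a<b$ by the list $(\dim\phi_{ab}Y_a)_Y$. There are at most $k^{2k+1}$ colors.

If $N$ is large in terms of $k$, Ramsey's theorem gives $a<b<c<d$ with all pairs of one color. Comparing dimensions shows that $\phi_{bd}$ maps $\phi_{ab}Y_a$ bijectively onto $\phi_{ad}Y_a$, and that $\phi_{ad}Y_a=\phi_{cd}Y_c$. Thus
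$$\psi=\big(\phi_{bd}|_{\phi_{ab}Z_a}\big)^{-1}\phi_{cd}$$
is well defined, and $\psi Y_c=\phi_{ab}Y_a\subseteq Y_b$ for every $Y$. So $\psi:Z_c\to Z_b$ is a morphism. It is nondegenerate because $\phi_{bd}\psi=\phi_{cd}$. This contradicts $Z_b\prec Z_c$. ∎

The second lemma turns graphs into bilinear systems. Fix words satisfying (5), and relabel the channels so that $q=1$. Appending zeros to the $v_i$ and prepending zeros to the $w_j$ preserves (5), so we may assume that all these words have the same length $\ell\ge1$. The $v_i$ are distinct, and so are the $w_j$. Hence a word $v_izw_j$ determines $i$, $z$ and $j$. Put $\kappa=2k\ell$.

**Lemma 2.** *Let $G$ be a directed graph on $\{1,\dots,d\}$ without parallel arrows. Let each arrow $a\to b$ carry an integer $\sigma(a,b)$, bounded in modulus by a fixed constant. One can construct in polynomial time a rational single-output system whose input-output map $f_G$ has the following properties.*

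**(A)** *Let $F$ be a set of vertices closed under successors. Suppose that the other vertices carry integers $\tau(a)$ with $\tau(b)=\tau(a)+\sigma(a,b)$ on all arrows between them. Then*
$$r_\gamma(f_G)\le d+(k-1)|F|+\kappa .$$

**(B)** *There are marked spaces $Z_1,\dots,Z_d$ with $\sum_a\dim Z_a\le r_\gamma(f_G)$ and, for each arrow $a\to b$, a morphism $Z_a\to Z_b$ of shift $\sigma(a,b)$.*

*Proof.* Consider operators $M_0,M_1$ on a space $Z$, vectors $\zeta_1,\dots,\zeta_k\in Z$ and functionals $\lambda_1,\dots,\lambda_k$ on $Z$. Define a series by
$$c(v_izw_j)=\lambda_jM_z\zeta_i\quad(z\in\{0,1\}^*),\qquad c=0\text{ on all other words}.\tag{6}$$
It has a realization of order $\dim Z+\kappa$. Indeed, view $M_0,M_1$ as the transitions of a weighted automaton. For each $i$, add a path of $\ell$ new states which spells $v_i$ and enters $Z$ through $\zeta_i$. For each $j$, add a path of $\ell$ new states which leaves $Z$ through $\lambda_j$ and spells $w_j$. The first states of the entering paths are initial, and the last states of the leaving paths are final, all with weight one.

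On $\mathbb R^d$ define
$$M_0^{(j)}=\operatorname{diag}(1,\dots,d),\qquad M_1^{(j)}e_a=\sum_{b:\,a\to b}2^{j\sigma(a,b)}e_b .$$
Let $M_0,M_1$ be the direct sums over $j=1,\dots,k$. Let $\pi_j$ be the projection onto the $j$th summand, whose basis vectors we write $e_a^{(j)}$. Define $f_G$ by (6), with $\zeta_i=\sum_ae_a^{(i)}$ and $\lambda_j=\mathbf 1^T\pi_j$.

**Part (A).** Let $Z$ be spanned by the vectors $\sum_j2^{j\tau(a)}e_a^{(j)}$ for $a\notin F$ and by all $e_a^{(j)}$ for $a\in F$. Its dimension is $d+(k-1)|F|$. By the hypotheses it is invariant under $M_0$ and $M_1$. Each $\pi_j$ maps it onto $\mathbb R^d$, so there are $\zeta_j'\in Z$ with $\pi_j\zeta_j'=\mathbf 1$.

Apply (6) on $Z$ with the vectors $\zeta_j'$ and the same functionals. The resulting series can differ from that of $f_G$ only on words $v_izw_j$ with $i\ne j$. By (5), these lie outside $\gamma$.

**Part (B).** Let $\bar\Sigma$ be a $\gamma$-partial realization of least order, and put
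$$\mathscr R_j=\operatorname{Span}\{\bar A_z\bar A_{v_j}\bar x_0\mid z\in\{0,1\}^*\}.$$
Define $\Psi_j:\mathscr R_j\to\mathbb R^d$ by $\bar A_z\bar A_{v_j}\bar x_0\mapsto M_z^{(j)}\mathbf 1$. To see that this is well defined, suppose that $\sum_z\alpha_z\bar A_z\bar A_{v_j}\bar x_0=0$. Since $v_jz0^lw_j\in\gamma$, applying $\bar C\bar A_{w_j}\bar A_0^l$ gives
$$\mathbf 1^T(M_0^{(j)})^l\sum_z\alpha_zM_z^{(j)}\mathbf 1=0\qquad(l\ge0).$$
By the Vandermonde determinant, $\sum_z\alpha_zM_z^{(j)}\mathbf 1=0$. The same determinant shows that $\Psi_j$ is onto. Moreover, $\Psi_j\bar A_q=M_q^{(j)}\Psi_j$ for $q=0,1$.

In particular, $1,\dots,d$ are eigenvalues of $\bar A_0$. Let $Z_a$ be the generalized eigenspace for $a$, and let $P_a$ be its spectral projection. Then $\sum_a\dim Z_a\le\dim\bar\Sigma$. Since $P_a$ is a polynomial in $\bar A_0$, it preserves $\mathscr R_j$, and $\Psi_jP_a=e_ae_a^T\Psi_j$.

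Mark $Z_a$ by the subspaces $P_a\mathscr R_j$ and the functionals $e_a^T\Psi_j$, which are nonzero on them. For an arrow $a\to b$ and $x\in P_a\mathscr R_j$, we have $P_b\bar A_1x\in P_b\mathscr R_j$ and
$$e_b^T\Psi_jP_b\bar A_1x=e_b^TM_1^{(j)}e_a\,e_a^T\Psi_jx=2^{j\sigma(a,b)}\,e_a^T\Psi_jx .$$
So $P_b\bar A_1|_{Z_a}$ is the required morphism. ∎

*Proof of Theorem 3.* **Part (A).** Take $k=2$. We reduce from Vertex Cover [20]. Let $\Gamma$ be a graph with vertex cover number $\mathrm{vc}(\Gamma)$. Form $G$ by replacing each edge $\{a,b\}$ with two new vertices $o,o'$ and four arrows. The arrows $o\to a$, $o\to b$ and $o'\to a$ carry $0$, and $o'\to b$ carries $1$.

A vertex cover $F$ consists of sinks of $G$. Put $\tau=0$ on the other vertices of $\Gamma$. Each new vertex has at most one successor outside $F$, so $\tau$ extends as required in Lemma 2(A).

Conversely, take the spaces of Lemma 2(B), which are all nonzero. Suppose that the four spaces belonging to one edge are one-dimensional. Then the four morphisms are isomorphisms of marked spaces. Lemma 1(A) gives both $\tau(Z_b)=\tau(Z_a)$ and $\tau(Z_b)=\tau(Z_a)+1$, which is impossible. So the vertices with $\dim Z_a\ge2$ meet every such quadruple. Replacing each new vertex among them by an endpoint of its edge gives a vertex cover. Altogether,
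$$d+\mathrm{vc}(\Gamma)\le r_\gamma(f_G)\le d+\mathrm{vc}(\Gamma)+\kappa .$$
Applied to $\kappa+1$ disjoint copies of $\Gamma$, these inequalities determine $\mathrm{vc}(\Gamma)$ from the least order.

**Part (B).** Take $k=\nu(\gamma)$. We use the following theorem of [14].

> Assume the Unique Games Conjecture. For every $\delta>0$ there is a constant $\sigma_{\max}$ such that the following problem is NP-hard. The input is a list of equations $\xi_{i'}=\xi_i+\sigma$, with integers $|\sigma|\le\sigma_{\max}$ and positive rational weights of sum one. The task is to distinguish between **(Yes)** some integer assignment satisfies weight at least $1-\delta$, and **(No)** every integer assignment satisfies weight at most $\delta$.

Taking integer parts shows that (No) also holds for real assignments.

We may assume that $i\ne i'$ in every equation. Indeed, equations with $i=i'$ hold always or never. If they weigh more than $2\delta$, they decide the instance. Otherwise they can be discarded, which replaces $\delta$ by $\delta/(1-2\delta)$.

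Discard unused variables, and list each equation in both directions with half its weight. Then $i$ and $i'$ have the same distribution $p_0$ in a random equation. Fix a large integer $L$, and take $\delta=1/(L2^L)$.

*The graph.* A tree of depth $0$ is a variable, and it is its own root. A tree $\theta$ of depth $l\ge1$ consists of an equation $\xi_{i'}=\xi_i+\sigma$ and two trees $\theta',\theta''$ of depth $l-1$, with roots $i$ and $i'$ respectively. The root of $\theta$ is $i'$. Draw an arrow $\theta'\to\theta$ carrying $\sigma$ and an arrow $\theta''\to\theta$ carrying $0$.

Define a distribution $p_l$ on trees of depth $l$ as follows. Draw an equation according to its weight. Then draw $\theta'$ and $\theta''$ independently from $p_{l-1}$, conditioned on their roots. By induction, the root of $\theta$ has law $p_0$, both subtrees have law $p_{l-1}$, and each of the $2^l-1$ equations in $\theta$ is distributed according to the weights.

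Let $W$ be the number of trees of depth at most $L$. It is polynomial in the size of the instance, since $L$ is fixed. Form $G$ by replacing each such tree $\theta$, of depth $l$, with $\lceil Wp_l(\theta)\rceil$ copies, and drawing each arrow between all copies of its ends. Then $d\le(L+2)W$.

*The case (Yes).* Fix an integer assignment $\xi$ satisfying weight at least $1-\delta$. Let $F$ consist of the copies of trees which contain a violated equation. This set is closed under successors, and $|F|\le WL2^L\delta+W=2W$. Label every other vertex by the value of $\xi$ at its root. Lemma 2(A) gives
$$r_\gamma(f_G)\le(L+2k+\kappa)W.\tag{7}$$

*The case (No).* Take the spaces of Lemma 2(B). For each tree $\theta$, let $Z_\theta$ be a space of least dimension among those of its copies. If $\theta$ has positive depth and $Z_\theta$ is small, at least one of the following events occurs:

1. $Z_\theta$ is small and $Z_{\theta'}\prec Z_\theta$;
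2. $Z_\theta$ is small and $Z_{\theta''}\prec Z_\theta$;
3. $Z_\theta$ is small and $Z_{\theta'}\sim Z_\theta\sim Z_{\theta''}$.

Draw $\theta_L$ from $p_L$ and put $\theta_{l-1}=\theta_l'$. Then $\theta_l$ has law $p_l$, and $Z_{\theta_0}\preceq\dots\preceq Z_{\theta_L}$. The spaces at which event 1 occurs form a strict chain of small spaces. By Lemma 1(B), there are at most $N_k$ of them. Taking expectations gives $\sum_{l=1}^Lp_l(\text{event 1})\le N_k$. Following second subtrees gives the same bound for event 2.

For event 3, fix $l$. Take $\tau$ from Lemma 1(A), extended by zero to the other classes. Independently for each variable $i$, draw a tree from $p_{l-1}$ conditioned on root $i$, and let $\xi_i$ be the value of $\tau$ at its space. Since $i\ne i'$ in every equation, the expected weight satisfied by $\xi$ equals
$$p_l\big(\tau(Z_{\theta''})=\tau(Z_{\theta'})+\sigma\big).$$
In event 3, both sides of this equality are $\tau(Z_\theta)$. Hence $p_l(\text{event 3})\le\delta$.

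It follows that $\sum_{l=1}^Lp_l(Z_\theta\text{ is small})\le2N_k+1$. Therefore
$$r_\gamma(f_G)\ \ge\ W\sum_{l=1}^L\sum_\theta p_l(\theta)\dim Z_\theta\ \ge\ k\,(L-2N_k-1)\,W.\tag{8}$$
The ratio of the bounds in (8) and (7) tends to $k$ as $L\to\infty$. For any constant factor below $k$, a sufficiently large fixed $L$ thus makes an approximation within that factor distinguish the two cases. ∎

For $k\ge2$ and $m=k+1$, let
$$\gamma_k=\bigcup_{j=2}^{k+1}\{0,1\}^*\{0,j\}^*\{0,1\}^*\{0,j\}^* .$$
This is the activity language of the consistent inputs of [1] with switching sequences $1j1j$, $j=2,\dots,k+1$.

**Corollary 1.**

**(A)** *For $\gamma_k$, an exact model of at most $k$ times the least order can be computed in polynomial time, while computing the least order is NP-hard. Under the Unique Games Conjecture, achieving any smaller constant factor is NP-hard.*

**(B)** *Fix a nonempty gated class $\mathcal U$ in which membership does not depend on $u_1$. If $\Lambda(\mathcal U)$ has width one, an exact model of least order can be computed in polynomial time. Otherwise, computing the least order is NP-hard, and under the Unique Games Conjecture so is approximating it within any constant factor below $2$.*

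*Proof.* **Part (A).** The nonempty residuals are $\gamma_k$ itself and, below it, the $k$ chains
$$\{0,j\}^*\{0,1\}^*\{0,j\}^*\supset\{0,1\}^*\{0,j\}^*\supset\{0,j\}^* .$$
So $\omega(\gamma_k)\le k$. Taking both $v_i$ and $w_i$ to be the letter $i+1$ satisfies (5) with $q=1$. Hence $\nu(\gamma_k)=\omega(\gamma_k)=k$, and Theorems 1–3 apply.

**Part (B).** The case of width one follows from Theorems 1 and 2. In general, replacing $u_1$ by the constant $1$ keeps $u$ in $\mathcal U$, does not shrink $\Lambda(u)$, and makes the letter $1$ behave like $0$. Thus inserting or deleting the letters $0$ and $1$ does not affect membership in $\gamma=\Lambda(\mathcal U)$.

If $v_1^{-1}\gamma$ and $v_2^{-1}\gamma$ are incomparable, choose $w_1$ only in the first and $w_2$ only in the second. Then (5) holds with $k=2$, and Theorem 3 applies. ∎

## 6. Example

Take $\gamma=\gamma_2$ and $D=\operatorname{diag}(1,\dots,d)$. Consider the system of order $n=d+1$ with state $(x_1,x_2)\in\mathbb R\times\mathbb R^d$, initial state $(1,0)$, and equations
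$$\dot x_1=(u_1-1)x_1+u_3\mathbf 1^Tx_2,\qquad \dot x_2=-Dx_2+u_2x_1\mathbf 1,\qquad y=x_1 .$$

The words $\epsilon$, $20^l$ and $0^l3$ belong to $\gamma$ for all $l$. By the Vandermonde determinant,
$$\operatorname{Span}\{A_wx_0\mid w\in\gamma\}=\mathbb R^n,\qquad \bigcap_{w\in\gamma}\ker CA_w=\{0\}.$$
Hence both projections of [1, Theorems 3 and 4] return order $n$. The same is true for every larger selection, and by Theorem 1 every exact model has to match on $\gamma$.

In Algorithm 1, the residual $\gamma$ contributes one state. For a residual $s$ in the chain of channel $2$, no word of $s$ contains the letter $3$. So $\mathscr O_s\supseteq\{x_1=0\}$ and $\mathscr P_s^-+\mathscr O_s=\mathbb R^n$. For $s$ in the chain of channel $3$, we have $\mathscr P_s=\mathscr P_s^-=\mathbb Rx_0$. Neither chain contributes a state. For every $d$, the algorithm therefore returns
$$\dot{\bar x}=(u_1-1)\bar x,\qquad \bar x(0)=1,\qquad \bar y=\bar x .$$

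## 7. Conclusion

On gated classes of inputs, moment matching on the activity language is necessary as well as sufficient for exact reproduction. Given a deterministic automaton for the selection, the least order can be approached in polynomial time within a factor equal to the width. Under the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$, this is the best factor for each value of the width.

The best factor for an individual selection with $\nu(\gamma)<\omega(\gamma)$ is not determined here. Neither is the behavior of Algorithm 1 in floating-point arithmetic.
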